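\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PQ}{\mathcal{P}_Q}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\sch}[1]{\|#1\|_{\Sigma}}
\newcommand{\shp}[1]{\|#1\|_{\sharp}}
\newcommand{\dia}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\title{The minimax rate of noisy low-rank and sparse matrix decomposition:\\
Lower bounds and an efficient estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe the sum of a $d\times d$ positive semidefinite matrix of rank $r$
and incoherence $\mu$, a fixed symmetric matrix with at most $k$ arbitrary
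nonzero entries per row, and Gaussian noise of known variance $\sigma^2$.
Chen and Wainwright bound the squared Frobenius error of projected gradient
descent for the low-rank part by $O(\sigma^2d^2)$, when $\mu rk\lesssim d$ and
the nonzero eigenvalues are equal and $\gtrsim\sigma d$. We determine how far
this bound can be improved. Under the same conditions on sparsity and signal
strength, for $\mu\ge5$ and large $d$, the minimax squared error is of order
\[
\sigma^2r\Big(d+\frac{k^2}{\log(e+rk^2/d)}\Big).
\]
The lower bound holds even if the $\ell_1$ norms of the rows of the sparse part
are revealed, as their algorithm requires. The upper bound is attained in
polynomial time, without this information and at any condition number. Their
algorithm does not attain the rate when $k\gtrsim\sqrt d$: we give an instance
on which, with high probability, all of its fixed points have squared error
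$\gtrsim\sigma^2rk^2\log(d/k)$.
\end{abstract}

\section{Introduction}

Many data matrices are close to low rank, except for a minority of entries that
are grossly wrong. Robust principal component analysis models such data as
$Y=M^*+S^*+E$, where $M^*$ has low rank, $S^*$ is sparse and $E$ is dense noise.
The noiseless problem is well understood. If $M^*$ has dimension $d$, rank $r$
and incoherence $\mu$, then it can be recovered efficiently from $k$ arbitrary
corruptions in each row and column, provided that $\mu rk/d$ is below a small
constant~\cite{CSPW,HKZ,NNSAJ}.

Chen and Wainwright~\cite{CW} treat the noisy problem as an application of their
theory of projected gradient descent on low-rank factors. Their Corollary~6
covers the same range of $k$ and gives an error of order $\fro{E}$. For Gaussian
noise of variance $\sigma^2$, this is a squared error of order $\sigma^2d^2$, so
the guarantee removes the corruptions but none of the noise. With no corruptions
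the optimal squared error is of order $\sigma^2rd$. How much of the difference
is really caused by the corruptions?

We answer this question up to universal constants, for Gaussian noise of known
variance and corruptions that do not depend on the noise. We keep the conditions
of~\cite{CW} that $\mu rk\lesssim d$ and that the nonzero eigenvalues of $M^*$
are $\gtrsim\sigma d$. The dimension is large, and the lower bounds take
$\mu\ge5$. The minimax squared error is then of order
\begin{equation}\label{EqRate}
\varrho^2:=\sigma^2r\Big(d+\frac{k^2}{L}\Big),
\qquad\text{where } L:=\log\Big(e+\frac{rk^2}{d}\Big).
\end{equation}
We prove the lower bound for estimators that are also told the $\ell_1$ norm of
each row of $S^*$, since the algorithm of~\cite{CW} uses these norms. We attain
the rate with a polynomial-time estimator that does not use them. We also show
that a new estimator is needed. When $k\gtrsim\sqrt d$, there is an instance on
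which every fixed point of the algorithm of~\cite{CW} has squared error
$\gtrsim\sigma^2rk^2\log(d/k)$.

The rate does not involve $\mu$. It shows that, within the permitted range of
$k$, up to order $\sqrt{d\log(2r)}$ corruptions per row cost only a constant
factor. It also shows that at bounded rank and incoherence, the error per entry
tends to zero even if a small constant fraction of every row is corrupted.

We now compare with earlier work. Hsu, Kakade and Zhang~\cite{HKZ} prove
perturbation bounds for convex programs under the same sparsity model. Agarwal,
Negahban and Wainwright~\cite{ANW} and Klopp, Lounici and Tsybakov~\cite{KLT}
replace incoherence by a bound on the entries. Their squared error bounds
contain a term proportional to the total number $kd$ of corruptions, and such a
term cannot be avoided if $S^*$ is to be estimated as well. Chen, Fan, Ma and
Yan~\cite{CFMY} obtain near-optimal bounds for $M^*$ when the corruptions have
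random locations and random signs. The closest result that we know of is due to
Shen and Xia~\cite{SX}. Their squared error is quadratic in the corrupted
fraction, and they show that this dependence is optimal under Huber's
contamination model. The rate~\eqref{EqRate} improves on the quadratic
dependence by a logarithm. This is possible because a corrupted entry still
carries its Gaussian noise.

The same effect is known for location parameters under mean-shift
contamination. From $n$ Gaussian observations of which $k$ are shifted, with
$\sqrt n<k\le n/4$, Kotekal and Gao~\cite{KG} obtain the minimax rate
$\sigma^2k^2/(n^2\log(ek^2/n))$; they also report independent work of Carpentier
and Verzelen. Multivariate means are studied in~\cite{DIKP,DIKL}, and regression
with Gaussian covariates and contaminated responses in~\cite{DGKPX}. Applying
the location argument to each eigendirection suggests the logarithm
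$\log(e+k^2/d)$. This turns out to be too small when the rank grows. Obtaining
the factor $r$ inside $L$ requires a further bias correction, which is the main
new step in our estimator.

Several of our tools are borrowed. The use of the characteristic function to
limit the effect of shifted observations comes from~\cite{JC,KG}. Moment
matching by duality, and splitting a Gaussian observation into independent
copies, are standard in functional estimation~\cite{LNS,CL}. Our initialization
and Lemma~\ref{LemThresh} are variants of the alternating projection method and
its analysis in~\cite{NNSAJ}. Tangent space projections were applied to robust
PCA in~\cite{CCW}, and the norm $\sch{\cdot}$ below appears in~\cite{HKZ}.

\paragraph{Notation:} We write $A_i$ for row $i$ of a matrix $A$, and
$\|A\|_\infty$ for its largest absolute entry. We set
$\|A\|_{p,\infty}=\max_i\|A_i\|_p$ and
$\sch{A}=\max\{\|A\|_{1,\infty},\|A^\top\|_{1,\infty}\}$. Scalar functions act on
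matrices entrywise, and $\clip_b$ is the projection onto $[-b,b]$. The letters
$c,C$ and the relations $\lesssim,\gtrsim,\asymp$ refer to positive universal
constants. A random variable $X$ is $\nu$-sub-Gaussian if
$\E e^{xX}\le e^{\nu^2x^2/2}$ for all real $x$. A \emph{$\nu$-noise matrix} is a
symmetric matrix whose entries on and above the diagonal are independent and
$\nu$-sub-Gaussian.

\section{Background}

\subsection{The observation model}

Fix integers $r,k\ge1$ and a number $\mu\ge1$, and put $\lambda:=\mu r/d$. Let
$\mathcal M(s)$ be the set of positive semidefinite $d\times d$ matrices of rank
$r$ whose nonzero eigenvalues are at least $s$, and whose column space projector
$P$ satisfies $\max_iP_{ii}\le\lambda$. Let $\mathcal M_=(s)$ be the subset on
which all nonzero eigenvalues equal $s$. Let $\mathcal S(k)$ be the set of
symmetric matrices with at most $k$ nonzero entries in each row. We observe
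\begin{equation}\label{EqModel}
Y=M^*+S^*+E,\qquad M^*\in\mathcal M(s),\quad S^*\in\mathcal S(k).
\end{equation}
The pair $(M^*,S^*)$ is deterministic. The matrix $E$ is symmetric, with
independent $N(0,\sigma^2)$ entries on and above the diagonal. We write $\Omega$
for the support of $S^*$, and $\Omega_i$ for that of its $i$-th row.

\subsection{Projected gradient descent}

The algorithm of~\cite[Section 4.6]{CW} is projected gradient descent for the
function
\begin{equation}\label{EqCW}
\mathcal L(F)=\tfrac12\min\big\{\fro{Y-FF^\top-S}^2:\ S\in\R^{d\times d},\
\|S_i\|_1\le\|S^*_i\|_1\text{ for all }i\big\}
\end{equation}
over the set $\mathcal F_R=\{F\in\R^{d\times r}:\|F\|_{2,\infty}\le R\}$. Write
$M^*=F^*F^{*\top}$. The radius is $R=\sqrt{2\mu/d}\,\fro{F^0}$, where the initial
point $F^0$ is within Frobenius distance $\op{F^*}/5$ of such a factor. In
particular $R\ge\frac45\sqrt2\,\|F^*\|_{2,\infty}\ge1.1\,\|F^*\|_{2,\infty}$ when
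$M^*\in\mathcal M_=(s)$. For any positive step size, the fixed points are the
matrices $F\in\mathcal F_R$ with
\begin{equation}\label{EqFixed}
\langle\nabla\mathcal L(F),F'-F\rangle\ge0\qquad\text{for all }F'\in\mathcal F_R.
\end{equation}

Corollary~6 of~\cite{CW} is proved in the normalization $\op{F^*}=1$. In
scale-free form, it assumes that $M^*\in\mathcal M_=(s)$, $\lambda k\le c$ and
$\fro E\le cs$, and it bounds the limiting value of $\fro{FF^\top-M^*}$ by
$C\fro E$. For Gaussian noise the last assumption amounts to $s\ge C\sigma d$.

\section{Main results}

Throughout, $c_0$ is a sufficiently small universal constant, $C_0$ and $d_0$
are sufficiently large ones, and we assume that
\begin{equation}\label{EqCond}
\frac{\mu rk}{d}\le c_0\qquad\text{and}\qquad d\ge d_0.
\end{equation}

\subsection{A lower bound for all estimators}

\begin{thm}\label{ThmLower}
Assume~\eqref{EqCond}, and let $\mu\ge5$ and $s\ge\sigma d$. Let $\widehat M$ be
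any estimator, possibly randomized, that is given $Y$, the model parameters, and
the norms $\|S^*_1\|_1,\dots,\|S^*_d\|_1$. Then there are
$M^*\in\mathcal M_=(s)$ and $S^*\in\mathcal S(k)$ such that
\[
\Prob\big[\fro{\widehat M-M^*}^2\ge c\varrho^2\big]\ge\tfrac12.
\]
\end{thm}

\noindent The proof is in Section~\ref{SecLower}. The hard instances consist of
$r$ blocks of size about $d/r$. Each row spends its corruptions inside one
block, where only about $d/r$ entries are available to detect them. This is the
source of the ratio $k^2/(d/r)$ in $L$.

\subsection{An efficient estimator that attains the bound}\label{SecEst}

The estimator takes $Y$ and $(\sigma,r,\mu,k)$ as input. Rescale the data so
that $\sigma=1/2$, and set
\[
T=1+\frac{L}{100},\qquad b=\frac{\sqrt d}{k}+\frac1{\sqrt T},\qquad
b_j=2^jb,\qquad \tau_j=kb_j,\qquad t_j=40\sqrt{\tau_jd}.
\]
Then $r\tau_0^2\asymp\varrho^2$. Let $J$ be the least integer $j\ge0$ with
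$\tau_j\ge d$. Since $\sqrt d\le\tau_0\le d$, we have $\tau_J\le2d$ and
$J\le\log_2d$.

For a symmetric matrix $W$, let $Q_t(W)$ be the projector onto the span of its
eigenvectors with eigenvalue greater than $2t$. For a projector $Q$, put
$\PQ(A)=QA+AQ-QAQ$.

\paragraph{Independent copies:} Let $v_1,\dots,v_p>0$ satisfy
$\sum_\ell\sigma^2/v_\ell\le1$. Then $\mathrm{diag}(v)-\sigma^2\mathbf1\mathbf1^\top$
is positive semidefinite. Adding a Gaussian vector with this covariance to $p$
repetitions of an entry of $Y$ gives independent Gaussian variables with the
same mean and variances $v_1,\dots,v_p$. In this way we generate independent
matrices $Y^{\rm in},Y^0,\dots,Y^J$ that follow model~\eqref{EqModel} with the
same $(M^*,S^*)$. The noise variance is $1$ for $Y^{\rm in}$ and $2^j$ for $Y^j$.

\paragraph{Initialization:} Let $t_{\rm in}$ be the least of the numbers
$4d,8d,16d,\dots$ that is at least $2\fro{Y^{\rm in}}+4d$. Start from $W=0$. For
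$t=t_{\rm in},t_{\rm in}/2,\dots,4d$, perform the update
\begin{equation}\label{EqInit}
X\leftarrow W+\clip_{66\lambda t}(Y^{\rm in}-W),\qquad W\leftarrow XQ_t(X).
\end{equation}
Call the result $W^J$.

\paragraph{Refinement:} Define the score function
\[
\psi_{v,a}(x)=a\,e^{v/(2a^2)}\sin(x/a).
\]
If $g\sim N(0,v)$, then $\E\psi_{v,a}(x+g)=a\sin(x/a)$. A corruption of any size
therefore changes the mean score by at most $2a$, even when $a$ is well below the
noise level. For $j=J,\dots,1$, set
\begin{equation}\label{EqRefine}
Q=Q_{t_j}(W^j),\qquad W^{j-1}=\PQ\big(W^j+\psi_{2^j,b_j}(Y^j-W^j)\big).
\end{equation}

\paragraph{Bias correction:} Let $Q=Q_{t_0}(W^0)$, and form
\[
X=W^0+\psi_{1,b}(Y^0-W^0),\qquad X'=W^0+\psi_{1,b+1}(Y^0-W^0).
\]
The matrix $X$ has the smaller bias and $X'$ has bounded variance. We use their
difference to estimate the excess bias of $X'$. Write $Q=VV^\top$, where $V$ has
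orthonormal columns, and write row $j$ of $V$ as $a_ju_j^\top$ with
$a_j=\sqrt{Q_{jj}}$. Thus $u_j$ is a unit vector, except that we take $u_j=0$
when $a_j=0$. Define a matrix $\Lambda$ and a seminorm $\Phi$ by
\begin{equation}\label{EqPhi}
\Lambda_{jl}=a_j\Big(\langle u_j,u_l\rangle-\frac{\sin(T\langle u_j,u_l\rangle)}{T}\Big),
\qquad \Phi(H)=\Big(\sum_i\max_l\,(H\Lambda)_{il}^2\Big)^{1/2}.
\end{equation}
With $\beta=6k(b+1)$, compute
\begin{equation}\label{EqSOCP}
\widehat Z\in\arg\min\big\{\Phi(X'-X-H):\ H=H^\top,\ \sch H\le\beta\big\},
\qquad \widehat M=\PQ(X'-\widehat Z).
\end{equation}

\begin{thm}\label{ThmUpper}
Assume~\eqref{EqCond}, and let $s\ge C_0\sigma d$. For every
$M^*\in\mathcal M(s)$ and $S^*\in\mathcal S(k)$, the estimator~\eqref{EqSOCP}
satisfies
\[
\fro{\widehat M-M^*}^2\le C\varrho^2
\]
with probability at least $1-d^{-3}$.
\end{thm}

\noindent The proof is in Section~\ref{SecUpper}. There is no restriction on the
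condition number of $M^*$. Replacing $\widehat M$ by the nearest positive
semidefinite matrix of rank at most $r$ at most doubles the Frobenius error.

\paragraph{Computation:} The estimator uses $O(\log(d+\fro{Y^{\rm in}}))$
eigendecompositions and one second-order cone program with $O(d^2)$ variables and
constraints. The proof is unaffected if this program is solved to within an
additive error of one in its objective.

\subsection{A lower bound for projected gradient descent}

\begin{thm}\label{ThmPGD}
Assume~\eqref{EqCond}, and let $\mu\ge5$, $s\ge C_0\sigma d$ and
$k\ge C_0\sqrt d$. There are $M^*\in\mathcal M_=(s)$ and $S^*\in\mathcal S(k)$
for which the following holds with probability at least $1-d^{-3}$. For every
$R\ge1.1\,\|F^*\|_{2,\infty}$, every fixed point $F$ of projected gradient descent
for~\eqref{EqCW} over $\mathcal F_R$ satisfies
\[
\fro{FF^\top-M^*}^2\ge\frac{1}{256}\,\sigma^2rk^2\log\frac dk.
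\]
\end{thm}

\noindent The proof is in Section~\ref{SecPGD}. The conclusion applies in
particular to global minimizers of~\eqref{EqCW} over $\mathcal F_R$, so the loss
comes from the objective itself.

\section{Consequences for specific regimes}

Let $\mathfrak R$ be the infimum of the numbers $x$ for which some estimator
satisfies $\Prob[\fro{\widehat M-M^*}^2>x]\le1/3$ on all of
$\mathcal M(s)\times\mathcal S(k)$. Theorems~\ref{ThmLower} and~\ref{ThmUpper}
immediately give the following.

\begin{cor}\label{CorRate}
Assume~\eqref{EqCond}, and let $\mu\ge5$ and $s\ge C_0\sigma d$. Then
$\mathfrak R\asymp\varrho^2$. The same holds if $\mathcal M(s)$ is replaced by
$\mathcal M_=(s)$, if the $\ell_1$ norms of the rows of $S^*$ are revealed, or
both.
\end{cor}

We describe three regimes, each under the conditions of the corollary.

\paragraph{Few corruptions:} We have $\mathfrak R\asymp\sigma^2rd$ exactly when
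$k^2/d\lesssim\log(e+rk^2/d)$, which is equivalent to $k\lesssim\sqrt{d\log(2r)}$.
The number of corruptions that can be absorbed thus grows with the rank, for as
long as~\eqref{EqCond} allows it.

\paragraph{Polynomially many corruptions:} If $k=d^\gamma$ with
$\gamma\in(1/2,1)$ fixed, then $\mathfrak R$ is of order $\sigma^2rk^2/\log d$,
with constants depending on $\gamma$. By Theorem~\ref{ThmPGD}, the fixed points
of~\eqref{EqCW} can be worse by a factor of order at least $\log^2d$.

\paragraph{A constant fraction of corruptions:} Fix $r$, $\mu$ and
$0<\alpha\le c_0/(\mu r)$, and let $k=\lfloor\alpha d\rfloor$. As $d\to\infty$,
the minimax squared error per entry is
$\mathfrak R/d^2\asymp\sigma^2r\alpha^2/\log d$, which tends to zero. On the
instance of Theorem~\ref{ThmPGD}, the squared error per entry of every fixed
point stays above $c\sigma^2r\alpha^2\log(1/\alpha)$.

\section{Proofs of the main theorems}

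The proofs of the auxiliary lemmas are deferred to the appendices. In the two
lower bounds we take $\sigma=1$, and use the notation
\[
m=\lfloor d/(4r)\rfloor,\qquad n=mr.
\]
Condition~\eqref{EqCond} and $\mu\ge5$ give $k\le m$, $d/5\le n\le d/4$ and
$1/m\le\lambda$. Split $A=\{1,\dots,n\}$ into consecutive blocks $A_1,\dots,A_r$
of size $m$. Let $U\in\R^{n\times r}$ have the columns
$m^{-1/2}\mathbf1_{A_g}$. In all three proofs we use $L\le\log(e+d)$, which
follows from $rk\le d$.

\subsection{Proof of Theorem~\ref{ThmLower}}\label{SecLower}

Let $B=A+n$ and $B_g=A_g+n$. For $\Gamma\in\R^{n\times r}$, with rows indexed by
$B$, define
\[
F_\Gamma=\begin{pmatrix}U\\ \Gamma\\0\end{pmatrix}\in\R^{d\times r},\qquad
M_\Gamma=s\,F_\Gamma(I+\Gamma^\top\Gamma)^{-1}F_\Gamma^\top.
\]
Then $M_\Gamma/s$ is a projector of rank $r$, and $M_\Gamma\in\mathcal M_=(s)$
whenever $\|\Gamma\|_{2,\infty}^2\le1/m$.

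We use Fano's inequality in the following form~\cite{DW}. Let $\xi$ be uniform
on $\{\pm1\}^N$. A Hamming ball of radius $N/4$ has probability at most
$e^{-N/8}$, so any estimate of $\xi$ based on $Y$ is within Hamming distance
$N/4$ with probability at most $8(I(\xi;Y)+\log2)/N$. By rounding to signs, for
$N\ge40$ and any $\R^N$-valued estimate $\widehat x$,
\begin{equation}\label{EqFano}
I(\xi;Y)\le\frac N{100}\quad\Longrightarrow\quad
\Prob\Big[\|\widehat x-\xi\|_2^2\ge\frac N4\Big]\ge\frac34.
\end{equation}
It suffices to prove the theorem for each of the two terms of $\varrho^2$
separately.

\paragraph{The term $rd$:} Take $S^*=0$ and $\Gamma=\Xi/(10s)$, where $\Xi$ is
uniform on $\{\pm1\}^{n\times r}$. Since $s\ge d$, we have
$\|\Gamma\|_{2,\infty}^2\le1/m$ and $\op{\Gamma}^2\le1/100$. Moreover,
\[
\tfrac12\fro{M_\Gamma-M_0}^2
=s^2\,\mathrm{tr}\big(I-(I+\Gamma^\top\Gamma)^{-1}\big)
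\le s^2\fro\Gamma^2=\frac{nr}{100}.
\]
The left side bounds the Kullback--Leibler divergence from the law of $Y$ under
$M_0$, so $I(\Xi;Y)\le nr/100$. The matrix
$10(M_\Gamma)_{BA}U=\Xi(I+\Gamma^\top\Gamma)^{-1}$ is within Frobenius distance
$\sqrt{nr}/100$ of $\Xi$. Applying~\eqref{EqFano} to $10\widehat M_{BA}U$ shows
that $10\fro{\widehat M-M_\Gamma}\ge0.49\sqrt{nr}$ with probability at least
$3/4$. This probability is attained for some fixed $\Xi$.

This proves the theorem when $k<\sqrt d$. From now on, assume $k\ge\sqrt d$.

\paragraph{Hiding the signs:} The next lemma shows that a rare shift can conceal
the sign of a Gaussian mean.

\begin{lem}\label{LemMask}
Let $q\ge1$ be an integer and $0<\theta\le1/6$. There is a random variable $X$
with $|X|\le\sqrt q$ and $\Prob[X\ne0]\le6\theta\sqrt q$ such that the laws
$P_\pm$ of $\pm(\theta+X)+g$, with $g\sim N(0,1)$ independent of $X$, satisfy
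\[
\KL\big(P_\pm\,\big\|\,\tfrac12(P_++P_-)\big)\le C\theta^2e^{-q}.
\]
\end{lem}

\noindent The lemma is proved in Appendix~\ref{AppMask}.

Let $q=\lceil L\rceil+C_1$, where $C_1$ is a large universal integer, and let
$\theta=k/(100m\sqrt q)$. Since $m\theta\le s/2$, there is $\gamma\in(0,1]$ with
$s\gamma/(1+\gamma^2)=m\theta$. Draw $\xi$ uniformly from $\{\pm1\}^B$, and set
$M^*=M_\Gamma$ with $\Gamma=\gamma\,\mathrm{diag}(\xi)U$. Then
$\Gamma^\top\Gamma=\gamma^2I$ and $M^*\in\mathcal M_=(s)$. Up to symmetry, the
only entries that depend on $\xi$ are
\[
M^*_{ij}=\theta\xi_i\quad(i\in B_g,\ j\in A_g),\qquad
M^*_{ij}=\gamma\theta\xi_i\xi_j\quad(i,j\in B_g,\ i\ne j).
\]
Call these unordered pairs \emph{informative}. There are at most $2nm$ of them,
and at most $2m$ contain any given index.

For each informative pair, independently of the other pairs and of $\xi$, draw
$X_{ij}=X_{ji}$ from Lemma~\ref{LemMask} with parameter
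$|M^*_{ij}|\in\{\theta,\gamma\theta\}$. Set
$S^*_{ij}=\mathrm{sign}(M^*_{ij})X_{ij}$. Given $\xi$, the informative entries of
$Y$ are independent, and each has one of the corresponding laws $P_\pm$.

\paragraph{Making the row norms deterministic:} For $i\in A\cup B$, let
$x_i=\sum_j|X_{ij}|$. The expected number of nonzero terms in this sum is at most
$12m\theta\sqrt q\le k/8$. Put $h=C\sqrt k\log d$. Let $\mathcal G$ be the event
that, for every $i$, the sum has at most $k/2$ nonzero terms and
$|x_i-\E x_i|\le h$. Since $q\lesssim\log d$ and $k\ge\sqrt d$, Bernstein's
inequality and a union bound give $\Prob[\mathcal G]\ge3/4$.

Let $e_i$ be the projection of $\E x_i+h-x_i$ onto $[0,2h]$. We spread this
deficit over many small entries. Since $4n\le d$, each $i\in A\cup B$ can be given
its own partner $i'\notin A\cup B$. Partition $A\cup B$ into fixed groups with
sizes between $k/8$ and $k/4$. For a group $G$, let $\bar e_G$ be the average of
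$e_i$ over $G$, and set
\[
|S^*_{ij'}|=\frac{e_i}{|G|},\qquad
|S^*_{i'j'}|=\frac{2h-\bar e_G}{|G|}\qquad(i,j\in G).
\]
Give these \emph{padding} entries independent uniform signs, subject to the
symmetry of $S^*$. All remaining entries of $S^*$ are zero.

On $\mathcal G$, the matrix $S^*$ belongs to $\mathcal S(k)$, row $i$ has
$\ell_1$ norm $\E x_i+h$, and row $i'$ has $\ell_1$ norm $2h$. The vector of row
norms therefore equals a deterministic vector $R_0$ on $\mathcal G$.

\paragraph{Bounding the information:} We compare the law of $Y$ given $\xi$ with
a product law that does not depend on $\xi$. It has the factor
$\frac12(P_++P_-)$ at each informative pair, $N(0,1)$ at each padding pair, and
the true Gaussian law elsewhere.

By Lemma~\ref{LemMask}, the informative pairs contribute at most
$Cnm\theta^2e^{-q}$ to the divergence. Since $m\theta^2\le k^2/m\le5e^L$, this is
at most $n/200$ when $C_1$ is large.

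Now condition on $\xi$, on the informative entries of $Y$, and on all the
$X_{ij}$. The padding entries of $Y$ are then independent, each with a law
$\frac12N(x,1)+\frac12N(-x,1)$ where $0\le x\le16h/k\le1$. The $\chi^2$
divergence of this law from $N(0,1)$ is $\cosh(x^2)-1\le x^4$. There are at most
$dk$ padding pairs. By the chain rule and the convexity of the divergence, they
contribute at most
\[
dk(16h/k)^4\lesssim\sqrt d\,\log^4d,
\]
which is below $n/200$ for $d\ge d_0$. Hence $I(\xi;Y)\le n/100$.

\paragraph{Completing the proof:} Let $\widetilde M$ be the output of the
estimator on the input $(Y,R_0)$. For $i\in B_g$, let
$\widehat x_i=(m\theta)^{-1}\sum_{j\in A_g}\widetilde M_{ij}$. By the
Cauchy--Schwarz inequality and~\eqref{EqFano}, with probability at least $3/4$,
\[
\fro{\widetilde M-M^*}^2\ge m\theta^2\|\widehat x-\xi\|_2^2
\ge\frac{nm\theta^2}{4}=\frac{rk^2}{40000\,q}\gtrsim\frac{rk^2}{L}.
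\]
With probability at least $1/2$, this inequality and $\mathcal G$ both hold. On
$\mathcal G$ we have $\widetilde M=\widehat M$ and $S^*\in\mathcal S(k)$. The
pair $(M^*,S^*)$ determines whether $\mathcal G$ holds and is independent of the
noise. Averaging over this pair gives a fixed pair with the stated property.
\qed

\subsection{Proof of Theorem~\ref{ThmUpper}}\label{SecUpper}

We keep the normalization $\sigma=1/2$, and write $\epsilon=(\lambda k)^{1/3}$.
We choose $c_0$ and $C_0$ so that
\begin{equation}\label{EqConst}
\epsilon^2\le1/400\qquad\text{and}\qquad s\ge225\cdot1600\,d.
\end{equation}
Note that $\lambda d\ge1$ and $e^T\lesssim d^{1/100}$. We measure errors in the
two norms
\[
\shp A=\max\{\op A,\ \lambda^{-1/2}\|A\|_{2,\infty}\},\qquad
\dia A=\max\{\|A\|_\infty,\ \lambda^{1/3}\|A\|_{3,\infty}\}.
\]
The first controls the estimated subspace, and the second controls the error made
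in linearizing the sine. We need the following three lemmas, which are proved in
Appendix~\ref{AppUpper}.

\begin{lem}\label{LemThresh}
Let $W=M^*+G_1+G_2$, where $G_1,G_2$ are symmetric and
$\sch{G_1}+\shp{G_2}\le t$. Let $Q=Q_t(W)$ and $K=(I-Q)M^*(I-Q)$. Then $Q$ has
rank at most $r$, and
\[
\shp Q\le3,\quad \shp{WQ-M^*}\le6t,\quad \dia{WQ-M^*}\le33\lambda t,\quad
\max\{\shp K,\lambda^{-1}\dia K\}\le\frac{225t^2}{s}.
\]
\end{lem}

\begin{lem}\label{LemTangent}
Let $Q$ be a fixed projector with $\shp Q\le3$.
\begin{enumerate}
\item[(a)] If $Z$ is symmetric, then $\shp{\PQ(Z)}\le6\sch Z$ and
$\dia{\PQ(Z)}\le27\lambda\sch Z$.
\item[(b)] If $N$ is a $\nu$-noise matrix, then with probability at least
$1-d^{-5}$,
\[
\op N\lesssim\nu\sqrt d,\qquad \shp{\PQ(N)}\lesssim\nu\sqrt{d\log d},\qquad
\dia{\PQ(N)}\lesssim\nu(\lambda d)^{1/3}\sqrt{\lambda\log d}.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{LemScore}
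Let $Y'$ follow model~\eqref{EqModel} with noise variance $v$. Let $W$ be a fixed
symmetric matrix with $\dia{W-M^*}\le\epsilon a$. Then
\[
W+\psi_{v,a}(Y'-W)=M^*+Z+N,
\]
where $Z$ is deterministic and symmetric with $\sch Z\le3ka$, and $N$ is a
$\sqrt v\,e^{v/(2a^2)}$-noise matrix.
\end{lem}

We show by downward induction on $j$ that, with high probability,
\begin{equation}\label{EqInd}
\shp{W^j-M^*}\le t_j\qquad\text{and}\qquad\dia{W^j-M^*}\le\epsilon b_j.
\end{equation}

\paragraph{Base case:} Let $E^{\rm in}$ be the noise in $Y^{\rm in}$. With
probability at least $1-de^{-d/2}$ we have $\|E^{\rm in}\|_{2,\infty}\le2\sqrt d$,
and hence $\fro{E^{\rm in}}\le2d$. Since $M^*=M^*P$, we have
$|M^*_{ij}|\le\sqrt\lambda\|M^*_i\|_2$. The entries in $\Omega$ therefore carry at
most a fraction $\lambda k\le1/4$ of $\fro{M^*}^2$. Outside $\Omega$ we have
$M^*=Y^{\rm in}-E^{\rm in}$, so $\fro{M^*}\le2\fro{Y^{\rm in}}+4d\le t_{\rm in}$.
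In particular $\|M^*\|_\infty\le\lambda t_{\rm in}$.

Suppose that $\|W-M^*\|_\infty\le66\lambda t$ before the update~\eqref{EqInit} at
level $t\ge4d$. We have just checked this for the first update. On $\Omega$, the
entries of $X-M^*$ are at most $132\lambda t$ in absolute value. Outside $\Omega$
they are at most $|E^{\rm in}_{ij}|$, because the clipping is $1$-Lipschitz and
fixes $M^*-W$. Calling these two parts $G_1$ and $G_2$, we obtain
\[
\sch{G_1}+\shp{G_2}\le132\lambda kt+2d\le t.
\]
Lemma~\ref{LemThresh} gives $\|W-M^*\|_\infty\le33\lambda t$ after the update,
which is the hypothesis at level $t/2$. After the last update it gives
\[
\shp{W^J-M^*}\le24d\le t_J,\qquad
\dia{W^J-M^*}\le132\lambda d\le132\epsilon^3b_J\le\epsilon b_J.
\]
Here we used $d\le\tau_J$ and the identity $\lambda\tau_j=\epsilon^3b_j$.

\paragraph{Induction step:} Condition on a matrix $W^j$ that
satisfies~\eqref{EqInd}. It is independent of $Y^j$. Let $Q=Q_{t_j}(W^j)$.
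Lemma~\ref{LemThresh} and~\eqref{EqConst} give
\begin{equation}\label{EqK}
\shp Q\le3,\qquad \shp K\le\tau_j,\qquad \dia K\le\lambda\tau_j.
\end{equation}
For $j\ge1$, Lemma~\ref{LemScore} and the identity $\PQ(M^*)=M^*-K$ show that
\[
W^{j-1}-M^*=\PQ(Z)+\PQ(N)-K.
\]
Here $\sch Z\le3\tau_j$, and $N$ is a $2^{j/2}e^{T/2}$-noise matrix because
$b^{-2}\le T$. We work on the event of Lemma~\ref{LemTangent}(b).

For the first norm, we use $2^j\sqrt d\le\tau_j\le2d$ and
$e^{T/2}\lesssim d^{1/200}$. For $d\ge d_0$,
\[
\shp{W^{j-1}-M^*}\le19\tau_j+C2^{j/2}e^{T/2}\sqrt{d\log d}
\le(38+1)\sqrt{\tau_jd/2}\le t_{j-1}.
\]

For the second norm, we use $\lambda\le1/k$ and
$\tau_0\sqrt T\ge\max\{\sqrt d,k\}\ge d^{5/12}k^{1/6}$. These give
\[
\frac{\dia{\PQ(N)}}{\epsilon b_j}
\lesssim\frac{e^{T/2}d^{1/3}k^{2/3}\sqrt{\lambda\log d}}{\tau_0}
\le e^{T/2}\sqrt{T\log d}\;d^{-1/12}.
\]
The ratio on the left is therefore at most $1/4$ for $d\ge d_0$. It follows that
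\[
\dia{W^{j-1}-M^*}\le82\epsilon^3b_j+\tfrac14\epsilon b_j\le\tfrac12\epsilon b_j
=\epsilon b_{j-1}.
\]
This completes the induction.

\paragraph{Analysis of the bias correction:} Condition on $W^0$
satisfying~\eqref{EqInd}, so that~\eqref{EqK} holds with $j=0$.
Lemma~\ref{LemScore} gives
\[
X=M^*+Z+N,\qquad X'=M^*+Z'+N',
\]
with $\sch Z\le3\tau_0$ and $\sch{Z'}\le3k(b+1)$. Here $N'$ is a $\sqrt e$-noise
matrix and $N'-N$ is a $2e^{T/2}$-noise matrix. The matrix $Z'-Z$ is feasible
in~\eqref{EqSOCP}, with objective value $\Phi(N'-N)$. Hence
$H:=\widehat Z-(Z'-Z)$ satisfies
\begin{equation}\label{EqH}
\sch H\le2\beta,\qquad \Phi(H)\le2\Phi(N'-N).
\end{equation}
The error of the estimator is $\widehat M-M^*=\PQ(Z+N'-H)-K$. For symmetric $A$
we have $\fro{\PQ(A)}\le2\fro{AQ}\le2\sqrt r\op A$. We also have
$\op Z\le\sch Z$, and $K$ has rank at most $r$. On the event that
$\op{N'}\lesssim\sqrt d$, we obtain
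\begin{equation}\label{EqErr}
\fro{\widehat M-M^*}\lesssim\sqrt r\,\tau_0+\fro{HQ}.
\end{equation}

To bound the last term, put $z_i=\sum_j|H_{ij}|a_j$. The matrix with entries
$|H_{ij}|$ has operator norm at most $\sch H$, and $\sum_ja_j^2\le r$. Thus
$\|z\|_2\le2\beta\sqrt r$. Definition~\eqref{EqPhi} gives
$|Q_{jl}-\Lambda_{jl}a_l|\le a_ja_l/T$, and so
\begin{equation}\label{EqHQ}
\fro{HQ}^2=\sum_{i,j,l}H_{ij}Q_{jl}H_{il}
\le\sum_{i,l}(H\Lambda)_{il}\,a_lH_{il}+\frac{\|z\|_2^2}{T}
\le2\beta\sqrt r\,\Phi(H)+\frac{4r\beta^2}{T}.
\end{equation}
It remains to bound $\Phi$ on noise. The function $x-\sin(Tx)/T$ has no linear
term, and for this reason the next bound grows only logarithmically with $r$.

\begin{lem}\label{LemPhi}
Let $Q$ be a fixed projector of rank at most $r$, and let $N$ be a $\nu$-noise
matrix. With probability at least $1-2e^{-d}$, we have
$\Phi(N)\lesssim\nu e^T\sqrt{d\log(2r)}$.
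\end{lem}

\noindent The lemma is proved in Appendix~\ref{AppPhi}.

\paragraph{Completing the proof:} Put $y=r(1+k^2/d)$, so that $y\ge r$. Since
$\beta\lesssim\sqrt d+k$, we have $r\beta^2\lesssim dy$. Since $e^L\le ey$, we
also have $e^T\lesssim y^{1/100}$ and $T\lesssim\log(ey)$.
Combining~\eqref{EqH}, \eqref{EqHQ} and Lemma~\ref{LemPhi} gives
\[
\fro{HQ}^2\lesssim d\,y^{0.515}\sqrt{\log(2y)}+\frac{dy}{T}
\lesssim\frac{dy}{T}\le r\Big(d+\frac{k^2}{T}\Big)\le r\tau_0^2.
\]
Together with~\eqref{EqErr}, this proves the error bound. The total failure
probability is at most $de^{-d/2}+(J+1)d^{-5}+2e^{-d}\le d^{-3}$. \qed

\subsection{Proof of Theorem~\ref{ThmPGD}}\label{SecPGD}

Let $M^*$ equal $s/m$ on each block $A_g\times A_g$, and zero elsewhere. Then
$M^*\in\mathcal M_=(s)$. Let $\Omega$ consist of the pairs $(i,j)$ in a common
block with $(i+j)\bmod m\in\{0,\dots,k-1\}$. This set is symmetric and has exactly
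$k$ elements in each row $i\in A$. Let $S^*$ equal $6d$ on $\Omega$, and zero
elsewhere. Write $A(i)$ for the block that contains $i$, and put
\[
\theta_0=\tfrac14\sqrt{\log(d/k)},\qquad \delta=\tfrac14k\theta_0\sqrt r.
\]
By~\eqref{EqCond}, we have $\theta_0\ge1$ and $\delta\le d$. We must show that no
$F\in\mathcal F_R$ with $\fro{FF^\top-M^*}\le\delta$ satisfies~\eqref{EqFixed}.

\paragraph{A good event:} With probability at least $1-d^{-3}$, we have
$\fro E\le2d$, and the following hold for every $i\in A$:
\begin{enumerate}
\item[(i)] $|\sum_{j\in\Omega_i}E_{ij}|\le k\theta_0$;
\item[(ii)] there is a set $I_i$ of $k$ indices outside $\Omega_i$ on which
$|E_{ij}|\ge4\theta_0$;
\item[(iii)] $\sup_{\theta\ge0}|\sum_{j\in A(i)\setminus\Omega_i}
\clip_\theta(E_{ij})|\le k\theta_0/2$.
\end{enumerate}
Indeed, (i) fails with probability at most $2e^{-k/2}$. For small $c_0$ we have
$\Prob[|E_{ij}|\ge\sqrt{\log(d/k)}]\ge4k/d$, so (ii) fails with probability at
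most $e^{-k/4}$ by the Chernoff bound. For (iii), write
$\clip_\theta(x)=\int_0^\theta\mathrm{sign}(x)\mathbf1\{|x|>u\}\,du$. The supremum
then has mean at most
$\sqrt m\int_0^\infty\Prob[|E_{11}|>u]^{1/2}du\lesssim\sqrt m$. It is also a
$\sqrt m$-Lipschitz function of the row $E_i$, so it is at most $C\sqrt{d\log d}$
with probability at least $1-d^{-5}$. This is below $k\theta_0/2$, because
$k\ge C_0\sqrt d$ and $k^2\log(d/k)$ increases with $k$ for $k\le d/2$.

\paragraph{The thresholds are large:} Fix $F\in\mathcal F_R$ such that
$\Delta=FF^\top-M^*$ has $\fro\Delta\le\delta$. Let $D=Y-FF^\top=S^*+E-\Delta$.
The minimizer $S$ in~\eqref{EqCW} soft-thresholds row $i$ of $D$ at the least
$\theta_i\ge0$ for which $\sum_j(|D_{ij}|-\theta_i)_+\le\|S^*_i\|_1$. The residual
$\Psi=D-S$ satisfies
\[
\Psi_{ij}=\clip_{\theta_i}(D_{ij}),\qquad
\nabla\mathcal L(F)=-(\Psi+\Psi^\top)F.
\]
Since $S^*$ is feasible, $\fro\Psi\le\fro{E-\Delta}\le3d$. We also have
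$\theta_i\le\|E-\Delta\|_\infty\le3d$. As $D_{ij}\ge3d$ on $\Omega$, it follows
that $\Psi_{ij}=\theta_i$ on $\Omega$.

For $i\in A$, keep only the indices in $\Omega_i\cup I_i$ in the inequality that
defines $\theta_i$. Using (i) and (ii), we get
\[
0\ge\sum_{j\in\Omega_i}(E_{ij}-\Delta_{ij}-\theta_i)
+\sum_{j\in I_i}(|E_{ij}|-|\Delta_{ij}|-\theta_i)
\ge3k\theta_0-2k\theta_i-\sqrt{2k}\,\|\Delta_i\|_2.
\]
Since $k\le m$, this gives $k\theta_i\ge\frac32k\theta_0-\sqrt m\|\Delta_i\|_2$.

\paragraph{A feasible descent direction:} By (iii) and the Lipschitz property of
clipping,
\[
\sum_{j\in A(i)}\Psi_{ij}\ge k\theta_i-\tfrac12k\theta_0-\sqrt m\|\Delta_i\|_2
\ge k\theta_0-2\sqrt m\|\Delta_i\|_2.
\]
Summing over $i\in A$ yields
\[
\langle\Psi,M^*\rangle\ge\frac sm\big(nk\theta_0-2\sqrt{mn}\,\delta\big)
=\tfrac12srk\theta_0.
\]
Let $F^*$ be a factor of $M^*$ nearest to $F$. Lemma~5.4 of~\cite{TBSSR} gives
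$\fro{F-F^*}^2\le\fro\Delta^2/(2(\sqrt2-1)s)$, so $\fro{F-F^*}\le2\delta/\sqrt s$.
Put $H=1.1F^*-F$. Expanding the product gives
\[
\fro{HF^\top-0.1M^*}\le1.1\sqrt s\,\fro{F-F^*}+\fro{F-F^*}^2\le3\delta.
\]
Consequently, for $C_0\ge50$,
\[
-\langle\nabla\mathcal L(F),H\rangle=\langle\Psi,HF^\top+FH^\top\rangle
\ge0.1\,srk\theta_0-18d\delta=k\theta_0\big(0.1\,sr-4.5\,d\sqrt r\big)>0.
\]
Since $1.1F^*\in\mathcal F_R$, condition~\eqref{EqFixed} fails at $F$. \qed

\section{Discussion}

For Gaussian noise, we have found the best possible form of the matrix
decomposition guarantee of~\cite{CW}, in the same range of sparsity and signal
strength and for $\mu\ge5$. The optimal rate can be reached in polynomial time,
but for $k\gtrsim\sqrt d$ the row-wise $\ell_1$ objective does not reach it.

The upper bound uses the Gaussian law of the noise, the knowledge of $\sigma$,
and the fact that the corruptions are fixed before the noise is drawn. It also
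uses $s\gtrsim\sigma d$, and we do not know whether the rate is attainable in
polynomial time for much weaker signals. We have not shown that the bound of
Theorem~\ref{ThmPGD} is tight, and we have not optimized any constants.

\appendix

\section{Proof of Lemma~\ref{LemMask}}\label{AppMask}

Let $a=\sqrt q/3$, so that $\theta\le a/2$. Let $f$ be a polynomial of degree at
most $q$ with $|f|\le1$ on $[-a,a]$. Bernstein's polynomial inequality states
that $|f'(x)|\le q/\sqrt{a^2-x^2}$ for $|x|<a$. Hence
\[
|f(\theta)-f(-\theta)|\le4\theta q/a=12\theta\sqrt q.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi$ on
$[-a,a]$, of total variation at most $12\theta\sqrt q$, such that
$\int f\,d\pi=f(\theta)-f(-\theta)$ for all polynomials of degree at most $q$.
The odd part of $\pi$ has the same two properties, so we may take $\pi$ odd. Its
positive and negative parts $\pi_+$ and $\pi_-$ are then reflections of each
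other, with a common mass $w\le6\theta\sqrt q$.

Let $\theta+X$ have the law $(\delta_\theta+\pi_-)/(1+w)$. Then
$|X|\le a+\theta\le\sqrt q$ and $\Prob[X\ne0]\le w$. The variable $-(\theta+X)$
has the law $(\delta_{-\theta}+\pi_+)/(1+w)$. The two laws differ by
$\zeta/(1+w)$, where $\zeta=\delta_\theta-\delta_{-\theta}-\pi$. The moments
$\zeta_j=\int x^jd\zeta$ vanish for $j\le q$. For $j>q$,
\[
|\zeta_j|\le2\theta^j+12\theta\sqrt q\,a^j\le18\theta\sqrt q\,a^j.
\]
Let $\phi$ be the standard Gaussian density, and let $p_\pm$ be the densities of
$P_\pm$. The identity $\int\phi(z-x)\phi(z-y)/\phi(z)\,dz=e^{xy}$ and the bound
$j!\ge(j/e)^j$ give
\[
(1+w)^2\int\frac{(p_+-p_-)^2}{\phi}=\sum_{j>q}\frac{\zeta_j^2}{j!}
\le324\,\theta^2q\sum_{j>q}(e/9)^j\lesssim\theta^2e^{-q}.
\]
The last step uses $e/9<1/e$. Finally,
$(1+w)(p_++p_-)\ge\phi(\cdot-\theta)+\phi(\cdot+\theta)\ge2e^{-\theta^2/2}\phi$.
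Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we obtain
\[
\KL\big(P_\pm\,\big\|\,\tfrac12(P_++P_-)\big)
\le\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\lesssim\theta^2e^{-q}.
\]

\section{Technical lemmas for Theorem~\ref{ThmUpper}}\label{AppUpper}

Schur's test gives $\op A\le\sch A$. Together with the triangle and
Cauchy--Schwarz inequalities, it yields
\[
\shp{AB}\le\shp A\op B,\qquad \shp{AB}\le\sch A\shp B,\qquad
\|AB^\top\|_\infty\le\lambda\shp A\shp B.
\]
Since $\|A_i\|_3^3\le\|A\|_\infty\|A_i\|_2^2$, we also have
\begin{equation}\label{EqInterp}
\dia A\le\max\{\|A\|_\infty,\ \lambda\shp A\}.
\end{equation}
The incoherence of $M^*$ means that $\shp P\le1$.

\subsection{Proof of Lemma~\ref{LemThresh}}

Put $G=G_1+G_2$ and $\Delta=WQ-M^*$. Then $\op G\le t$, and $\shp{GB}\le t\shp B$
for every $B$. By Weyl's inequality, $W\succeq-tI$ and at most $r$ eigenvalues of
$W$ exceed $t$. Thus $Q$ has rank at most $r$, and $\op\Delta\le3t$.

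If $Q\ne0$, write $Q=VV^\top$ with $V^\top V=I$ and $WV=VD$, where $D$ is diagonal
with entries above $2t$. Then
\[
V=M^*VD^{-1}+GVD^{-1}.
\]
The second term has operator norm at most $1/2$, so the first has operator norm
at most $3/2$. The first term is unchanged by left multiplication by $P$, so its
$\sharp$-norm is also at most $3/2$. Hence $\shp V\le\frac32+\frac12\shp V$, and
$\shp Q=\shp V\le3$.

Next, $\Delta Q=GQ$ and $\Delta(I-Q)=-M^*(I-Q)$. Therefore
\[
\Delta=GQ+P\Delta(I-Q)=\Delta Q+P\Delta-P\Delta Q.
\]
The first expression gives $\shp\Delta\le6t$. Since $\Delta$ is symmetric, the
second gives $\|\Delta\|_\infty\le(18+6+9)\lambda t$.

Finally, let $B=(I-Q)M^*=-(I-Q)\Delta$. Then $\shp B\le6t+9t=15t$. We have
$K=B(M^*)^\dagger B^\top$, where the pseudoinverse has operator norm at most
$1/s$. Thus $\shp K\le225t^2/s$ and $\|K\|_\infty\le225\lambda t^2/s$. The two
bounds in the $\diamond$-norm follow from~\eqref{EqInterp}.

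\subsection{Proof of Lemma~\ref{LemTangent}}

For part (a), the identity $\PQ(Z)=ZQ+QZ(I-Q)$ gives $\shp{\PQ(Z)}\le6\sch Z$.
Since $\|Q\|_\infty\le9\lambda$, the entries of $ZQ$ and $QZ$ are at most
$9\lambda\sch Z$ in absolute value. Also
$\|QZQ\|_\infty\le\lambda\shp{QZ}\shp Q\le9\lambda\sch Z$. Now
apply~\eqref{EqInterp}.

For part (b), the bound $\op N\lesssim\nu\sqrt d$ holds with probability at least
$1-4e^{-d}$ by~\cite[Corollary 4.4.8]{Ver}. Moreover $\op{\PQ(N)}\le2\op N$. The
entry $(i,l)$ of $\PQ(N)$ equals $\langle N,\PQ(e_ie_l^\top)\rangle$, where
$e_i,e_l$ are standard basis vectors, and
\[
\fro{\PQ(e_ie_l^\top)}^2\le Q_{ii}+Q_{ll}\le18\lambda.
\]
This entry is therefore $6\nu\sqrt\lambda$-sub-Gaussian. A union bound gives
$\|\PQ(N)\|_\infty\lesssim\nu\sqrt{\lambda\log d}$ with probability at least
$1-d^{-6}$. The remaining claims follow from
$\|A\|_{p,\infty}\le d^{1/p}\|A\|_\infty$ and $\lambda d\ge1$.

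\subsection{Proof of Lemma~\ref{LemScore}}

Put $G=W-M^*$. Let $N$ be the matrix $\psi_{v,a}(Y'-W)$ minus its mean. Each entry
of $N$ is a centered $e^{v/(2a^2)}$-Lipschitz function of the corresponding
$N(0,v)$ noise variable. Gaussian concentration gives the claim about $N$. The
remaining term is
\[
Z=\Big[G-a\sin\frac Ga\Big]+a\Big[\sin\frac{S^*-G}{a}+\sin\frac Ga\Big].
\]
The entries of the first term are at most $|G_{ij}|^3/(6a^2)$ in absolute value.
Its rows therefore have $\ell_1$ norm at most $\epsilon^3a/(6\lambda)=ka/6$. The
second term vanishes outside $\Omega$, and its entries are at most $2a$ in
absolute value. Both terms are symmetric, so $\sch Z\le3ka$.

\subsection{Proof of Lemma~\ref{LemPhi}}\label{AppPhi}

We use the following bound for matrix series. Let $x_j$ be independent and
$\nu$-sub-Gaussian. Let $A_j$ be fixed $d_1\times d_2$ matrices with
$\sum_jA_jA_j^\top\preceq I$ and $\sum_jA_j^\top A_j\preceq I$. Then
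\begin{equation}\label{EqTropp}
\Prob\Big[\Big\|\sum_jx_jA_j\Big\|_{\rm op}\ge\nu t\Big]\le(d_1+d_2)e^{-t^2/2}.
\end{equation}
This is~\cite[Theorem 1.5]{Tropp}. It is stated there for Gaussian and Rademacher
coefficients, and its proof uses only the bound on their moment generating
functions.

We may assume $Q\ne0$. Let $x\in\R^d$ have independent $\nu$-sub-Gaussian
coordinates. For $q\ge3$, put $A_{j,q}=a_ju_j^{\otimes(q-1)}u_j^\top$ and
$B_q=\sum_jx_jA_{j,q}$. For every $l$,
\[
\Big|\sum_jx_ja_j\langle u_j,u_l\rangle^q\Big|
=\big|\langle u_l^{\otimes(q-1)},B_qu_l\rangle\big|\le\op{B_q}.
\]
The hypotheses of~\eqref{EqTropp} hold, because
\[
\sum_jA_{j,q}^\top A_{j,q}=\sum_ja_j^2u_ju_j^\top=V^\top V=I,\qquad
\sum_jA_{j,q}A_{j,q}^\top=\sum_ja_j^2(u_ju_j^\top)^{\otimes(q-1)}
\preceq\sum_ja_j^2(u_ju_j^\top)\otimes I=I.
\]
Here $d_1+d_2\le(2r)^q$. Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian Orlicz norm.
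Then~\eqref{EqTropp} gives $\big\|\op{B_q}\big\|_{\psi_2}\lesssim\nu\sqrt{q\log(2r)}$.

In the power series of $y-\sin(Ty)/T$, only odd degrees $q\ge3$ occur, with
coefficients $\pm T^{q-1}/q!$. By the triangle inequality,
\[
\Big\|\max_l|(x^\top\Lambda)_l|\Big\|_{\psi_2}
\le C\nu\sqrt{\log(2r)}\sum_{q\ge3}\frac{\sqrt q\,T^{q-1}}{q!}
\le C\nu e^T\sqrt{\log(2r)}=:\kappa.
\]

Write $N=N^++N^-$, where $N^+$ is the upper triangular part, including the
diagonal. Each of these two matrices has independent entries, so the last display
applies to its independent rows. It follows that
$\E\exp(\Phi(N^\pm)^2/\kappa^2)\le2^d$. By Markov's inequality, each of the bounds
$\Phi(N^\pm)\le\kappa\sqrt{2d}$ holds with probability at least $1-e^{-d}$. The
lemma follows because $\Phi$ is a seminorm.

\end{document}
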